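# Almost Sure Feature Grouping in a Layered Recurrent Network with Generic Self-Couplings and Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constrained gradient dynamics of the Competitive Layer Model (CLM) with symmetric lateral interactions. We give a necessary and sufficient condition for convergence, and show that with three or more identical layers an open set of trajectories can end in a state which is not a grouping. Our main result is that this failure is exceptional once the neurons are allowed to differ. Above the convergence threshold, for any given positive initial state and almost all biases and positive self-couplings of the individual neurons, the network converges exponentially to a strict local energy minimum that assigns each feature to at most one layer. The other lateral weights are arbitrary, and no noise is needed.

## 1 Introduction

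A recurrent network that groups features by relaxation has to meet two demands: its activities must *settle*, and the state in which they settle must be a *grouping*. The usual analysis shows that trajectories approach equilibria and that the stable equilibria are groupings. This leaves open whether the network actually reaches a stable equilibrium.

For the Competitive Layer Model (CLM) [16], Wersing, Steil and Ritter [18] proved convergence to the set of equilibria when the vertical coupling exceeds each neuron's total excitatory lateral weight. They also proved that positive self-coupling makes all attractors unambiguous. Their later linear threshold version [19] admits layer-dependent interactions and an eigenvalue condition for convergence. Yi [20] identified the attractors of a Lotka–Volterra version with the energy minima, and Hahnloser, Seung and Slotine [9] characterized convergence of symmetric threshold-linear networks by copositivity. These results do not exclude convergence to a saddle.

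Smooth gradient descent avoids strict saddles from almost every initial state [13], because a null stable manifold can be pulled back along invertible dynamics. The CLM dynamics is not invertible, since a neuron that falls silent forgets its past. Projected gradient descent can indeed reach a strict saddle with positive probability [15]. The closest positive results we know treat generic nonsmooth problems in discrete time, and either relax the iteration to make it invertible [4] or add noise [5].

We first determine exactly when the CLM converges (Theorem 1). We then show that it can fail to group on an open set of initial states, even under all hypotheses of [18] (Theorem 2). Our main result (Theorem 3) is that, above the convergence threshold and for almost all self-couplings and biases of the individual neurons, the trajectory from a given positive state reaches a strict local minimum. If the self-couplings are positive, this minimum is a grouping. In place of invertibility, the proof uses Ax's theorem on the transcendence of exponentials [1].

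## 2 Model Architecture

The network has one neuron $i=(r,\alpha)$ for each feature $r$ and each layer $\alpha=1,\dots,L$. The neurons of feature $r$ form the *row* $r$. A neuron is *active* if $x_i>0$ and *silent* if $x_i=0$. The activities follow

$$\dot x_i=\begin{cases}g_i & \text{if } x_i>0,\\ \max(g_i,0)&\text{if } x_i=0,\end{cases}\qquad g_{r\alpha}=J\Big(h_r-\sum_\beta x_{r\beta}\Big)+F_{r\alpha}.\tag{1}$$

The drive $g_{r\alpha}$ has two parts:

- The *vertical* term, of strength $J>0$, lets the neurons of a row compete for the input $h_r$.
- The *lateral* term $F_{r\alpha}=\sum_{r'}f^\alpha_{rr'}x_{r'\alpha}+\theta_{r\alpha}$ is given by a symmetric matrix $f^\alpha$ and a bias $\theta_{r\alpha}$. The diagonal entries $f^\alpha_{rr}$ are the *self-couplings*.

The model of [18] is the case of *identical layers*, $f^\alpha=f$ and $\theta=0$. In general $g=b-Ax=-\nabla E$, where

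$$E=\tfrac12x^TAx-b^Tx,\qquad A_{r\alpha,r'\beta}=J\delta_{rr'}-\delta_{\alpha\beta}f^\alpha_{rr'},\qquad b_{r\alpha}=Jh_r+\theta_{r\alpha}.\tag{2}$$

We write $A_S$ for the principal submatrix on a set $S$ of neurons. System (1) is a Lipschitz perturbation of a maximal monotone evolution [3]. It has a unique locally Lipschitz solution for $t\ge0$, which depends continuously on $A$, $b$ and $x(0)$. Almost everywhere, $\dot E=-|\dot x|^2$.

## 3 Convergence and Stability Analysis

Convergence is governed by the threshold

$$J_c=\max_\alpha\ \max\{y^Tf^\alpha y:\ y\ge0,\ |y|=1\}.$$

The next proof combines known tools: copositivity [9,6], polyhedral error bounds [10,14] and a Łojasiewicz argument as in [8].

**Theorem 1.** *All trajectories of (1) converge if and only if either*

*i) $J>J_c$, or*

*ii) $J=J_c$, and $\sum_r b_{r\alpha}y_r\le0$ whenever $y\ge0$ and $y^Tf^\alpha y=J|y|^2$.*

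*In these cases each trajectory converges exponentially to a single equilibrium. Otherwise some trajectory is unbounded.*

*Proof.* We first show that a trajectory whose energy has a finite limit $E_\infty$ converges exponentially. The equilibria form the union of the polyhedra
$$P_S=\{x\ge0:\ g_i=0\text{ for }i\in S;\ \ x_i=0,\ g_i\le0\text{ for }i\notin S\}.$$
The identity $E(x)-E(\bar x)=-\frac12(g(x)+g(\bar x))^T(x-\bar x)$ shows that $E$ is constant on each $P_S$. So there are finitely many equilibrium energies.

A state with active set $S$ violates the conditions of $P_S$ by a vector of norm $|\dot x|$. If $P_S$ is empty, this violation has a positive lower bound, because a bounded linear program attains its optimum. Otherwise Hoffman's bound [10] gives $\bar x\in P_S$ with $|x-\bar x|=O(|\dot x|)$, and then
$$E(x)-E(\bar x)=\tfrac12(x-\bar x)^TA(x-\bar x)=O(|\dot x|^2).$$
Since $\int|\dot x|^2dt<\infty$, the limit $E_\infty$ is an equilibrium energy, and $\Delta=E-E_\infty$ satisfies $\Delta\le c|\dot x|^2$ for almost all large $t$. Hence $\Delta$ decays exponentially, and $|\dot x|\le-2\sqrt c\,\frac{d}{dt}\sqrt\Delta$ while $\Delta>0$. Thus $x(t)$ converges exponentially. The limit is an equilibrium by the distance bound.

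Now assume i) or ii). With $x_\alpha$ the activity vector of layer $\alpha$, we have for $x\ge0$
$$x^TAx\ \ge\ \sum_\alpha\big(J|x_\alpha|^2-x_\alpha^Tf^\alpha x_\alpha\big)\ \ge\ (J-J_c)|x|^2.\tag{3}$$
Every $z\ge0$ with $z^TAz=0$ therefore has $b^Tz\le0$. It also has $Az\ge0$, since it minimizes the quadratic form on the orthant. So $E(x+tz)\ge E(x)$ for $x\ge0$, $t\ge0$. If such a $z\ne0$ exists, the infimum of $E$ equals its infimum over the proper faces of the orthant. If not, $E$ is coercive. By induction over the faces, $E$ is bounded below.

If i) and ii) both fail, then $E\to-\infty$ along a ray within one layer. On a trajectory that starts below all equilibrium energies, $E$ has no finite limit, so the trajectory is unbounded. $\square$

The threshold $J_c$ exceeds neither the largest eigenvalue of the $f^\alpha$ nor the largest row sum of their positive parts. Both earlier sufficient conditions therefore imply i).

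The limit, however, need not be a grouping.

**Theorem 2.** *Consider $L\ge3$ identical layers with $J>J_c$ and all $h_r>0$, and let all row sums of $f$ be negative. Then there is a nonempty open set of positive initial states whose limits have some feature active in at least $L-1$ layers.*

*Proof.* Let $h_r+1<x_{r1}(0)<h_r+2$, and let $0<x_{r\beta}(0)<\epsilon$ for $\beta\ge2$. For small $\epsilon$ we have $g_{r\beta}\le-J/2$ for all $\beta\geq2$ during a time $\tau>0$ independent of $\epsilon$. If $\epsilon<J\tau/2$, the layers $2,\dots,L$ are all silent at time $\tau$. By uniqueness they coincide from then on.

Suppose they are silent in the limit $x^*$. Then $g_{r2}\le0$ gives $x^*_{r1}\ge h_r>0$, and $g_{r1}=0$ gives $\sum_{r'}f_{rr'}x^*_{r'1}\ge0$. Summing over $r$ contradicts the negative row sums. $\square$

An example is $f=\begin{pmatrix}1&-2\\-2&1\end{pmatrix}$ with $J=2$, which satisfies the hypotheses of both theorems of [18]. The failure survives all small changes of $f$ and $h$ that are shared by the layers. A general guarantee of grouping must therefore distinguish the layers.

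## 4 Grouping Results for Generic Layers

**Theorem 3.** *Fix $J$, $h$, the weights $f^\alpha_{rr'}$ with $r\neq r'$, and an initial state $x^0$ with all entries positive. For Lebesgue-almost all self-couplings $f^\alpha_{rr}$ and biases $\theta_{r\alpha}$ such that $J>J_c$, the trajectory from $x^0$ converges exponentially to a strict local minimum $x^*$ of $E$. After a finite time its active neurons are exactly those of $x^*$. If the self-couplings are positive, each row $r$ of $x^*$ has either*

*i) exactly one positive activity $x^*_{r\alpha}=h_r+F_{r\alpha}/J$, where $F_{r\alpha}>F_{r\beta}$ for all $\beta\ne\alpha$, or*

*ii) no positive activity, and $F_{r\alpha}<-Jh_r$ for all $\alpha$.*

The idea is to expand the velocity in eigenvectors of the current linear system. Convergence to a saddle would require an unstable coefficient to vanish. After a switch, each new coefficient is a linear combination of old ones. We construct a valuation in which one term of this combination dominates, so that the sum cannot be zero.

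An *exponential derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ with $\partial(yz)=y\,\partial z+z\,\partial y$ and $\partial e^y=e^y\partial y$. We use the following published results. The device of combining the first two at a generic real parameter appears in [2].

- (Kirby [11, Theorem 1.1; cf. Remark 3.4].) Let $Z\subset\mathbb R$ be finite. For all but countably many $s\in\mathbb R$, some exponential derivation vanishes on $Z$ but not at $s$.
- (Ax [1, Theorem 3].) Let $C$ be the kernel of an exponential derivation. If $y_1,\dots,y_q$, $q\geq1$, are $\mathbb Q$-linearly independent modulo $C$, then $C(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})$ has transcendence degree at least $q+1$ over $C$.
- (See [7].) A valuation, with values in an ordered abelian group, extends to every algebraic extension. It also extends to a rational function field so that the new variables have positive values, rationally independent modulo the old value group.

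*Proof of Theorem 3.*

**Step 1: Generic parameters.** Call an equilibrium with active set $S$ *regular* if $A_S$ is positive definite and $g_i<0$ for $i\notin S$. A regular equilibrium is a strict local minimum. Under small changes of $(A,b)$ it persists as the only equilibrium in a fixed small ball, and the energy barrier traps trajectories that come close to it. The set of $(A,b,x^0)$ leading to a regular equilibrium is therefore open, and in particular measurable.

Varying the self-couplings and biases means varying the diagonal of $A$ and the vector $b$. Write $A=A^\circ+s\,\mathrm{Id}$. By Fubini's theorem it suffices to treat almost all $(\operatorname{diag}A^\circ,b,s)$. So we may assume:

- **(G1)** The diagonal entries $d_i$ of $A^\circ$ are algebraically independent over the field generated by its off-diagonal entries.
- **(G2)** The $b_i$ are algebraically independent over the field $k$ of real numbers algebraic over $\mathbb Q(A^\circ,x^0)$.
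- **(G3)** Some exponential derivation vanishes on the entries of $A^\circ,b,x^0$, but not at $s$.

The kernel $C$ of this derivation is a field. It is closed under exponentiation and algebraically closed in $\mathbb R$, and it contains $k(b)$. Thus $s$ is transcendental over $C$, and we regard the elements of $K=C(s)$ as rational functions of $s$.

Join two distinct neurons if their entry in $A$ is nonzero. The components of this graph evolve independently, so in proving regularity we may assume that it is connected.

**Step 2: Algebraic facts.** Put $\chi_S=\det A_S$, with $\chi_\emptyset=1$. For a connected set $B$ and $i\in B$ put $p_{B,i}=(\operatorname{adj}(A_B)\,b_B)_i$. This is a polynomial in $s$ with leading term $b_is^{|B|-1}$. Eigenvectors of submatrices are extended by zero. We claim:

- **(a)** The eigenvalues of each $A^\circ_S$ are algebraically independent over $\mathbb Q$. The matrices $A^\circ_B$ of distinct connected sets have disjoint spectra.
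- **(b)** All roots of $p_{B,i}$ are transcendental over $k$. Polynomials with distinct pairs $(B,i)$ have no common root.
- **(c)** If $u$ and $u'$ are eigenvectors of $A^\circ_B$ and $A^\circ_{B\setminus i}$, then $u_i$, $(A^\circ u')_i$ and $u^Tu'$ are nonzero.

For (a), the coefficients of $\chi_S$ are polynomials in $d$ whose top-degree parts are the elementary symmetric functions. So the nonleading coefficients are algebraically independent, and hence so are the eigenvalues.

Next, $\chi_B$ is a polynomial of degree one in each $w_i=d_i+s$, $i\in B$. A factorization would split these variables into two sets. The full monomial has coefficient $1$, and each monomial omitting one variable has coefficient $0$. A monomial omitting just $w_i$ from the first set and $w_{i'}$ from the second would then have coefficient $0$. But that coefficient is $-A_{ii'}^2$, and $B$ is connected. So the $\chi_B$ are distinct irreducible polynomials in $(d,s)$, and by Gauss's lemma they have no common root in $s$.

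For (b), row $i$ of the adjugate vanishes at no complex value of $s$, since otherwise $\chi_B$ and $\chi_{B\setminus i}$ would share a root. By (G2), $p_{B,i}$ therefore has no root algebraic over $k$. Being linear in $b$ with coprime coefficients, it is also irreducible in $k[b,s]$. Its leading term determines $i$, and the coefficient $\chi_{B\setminus i}$ of $b_i$ determines $B$. Gauss's lemma applies again.

For (c), let $\mu,\mu'$ be the eigenvalues. If $u_i=0$ or $(A^\circ u')_i=0$, the two matrices would share an eigenvalue, contrary to (a). Finally, $(\mu-\mu')u^Tu'=u_i(A^\circ u')_i$.

**Step 3: Events and modes.** The active set changes only finitely often in bounded time. We include a short expansion argument of the kind used in [17,12].

Fix a time $T$ and one side of it. Call $i$ *settled* if $x_i$ is identically zero or strictly positive on a punctured neighbourhood on that side. An unsettled neuron has $x_i(T)=0$. Its drive cannot have constant sign there, since $x_i$ would then be monotone.

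Let $\tilde x$ be the analytic solution through $x(T)$ of the linear system in which the settled positive neurons obey $\dot x_i=g_i$ and all others stay zero. Let $\tilde g$ be its drive. Then $\delta=x-\tilde x$ satisfies
$$|\dot\delta|\le c|\delta|+\sum_{i\text{ unsettled}}|\tilde g_i|.$$
If these $\tilde g_i$ all vanish identically, Gronwall's inequality gives $\delta=0$, so no neuron is unsettled. Otherwise let $\tilde g_i$ have the least order $q$ of vanishing at $T$ among them. Then $\delta=O(|t-T|^{q+1})$, so $g_i$ has constant sign, a contradiction. The claim follows by compactness.

Let $t_1<t_2<\dots$ be the *events* at which the active set changes, and let $t_0=0$. A *block* is a connected component of the active set. During its lifetime a block has one *mode* $j$ for each eigenvalue $\mu_j$ of its submatrix of $A^\circ$. We denote the block by $B_j$, its birth time by $\tau_j$ and a unit eigenvector by $u_j$. The entries of $u_j$ lie in $k$. With $\lambda_j=\mu_j+s$, the *amplitude* of the mode is
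$$a_j(t)=u_j^Tg(t)=\beta_je^{-\lambda_j(t-\tau_j)}.$$
For the modes born at time $0$, $\beta_j$ equals
$$\rho_j=u_j^Tb-\lambda_j\,u_j^Tx^0.$$
By (G2), this polynomial in $s$ vanishes at no point of $k$. Our aim is to show that all $\beta_j$ are nonzero.

A neuron $i$ can *switch* at an event $T$ in two ways.

- In a *hit*, $i$ was active and $x_i(T)=0$. Let $B$ be its block, $O$ the set of modes of $B$, and $\kappa_j=(u_j)_i$.
- In a *release*, $i$ was silent and becomes active, so $g_i(T)=0$. Let $B$ consist of $i$ and the adjacent blocks, let $O$ be the set of modes of these blocks, and let $\kappa_j=-(A^\circ u_j)_i$.

We call $(B,i)$ the *type* of the switch. On each block $B'$ we have $x_{B'}=A_{B'}^{-1}b_{B'}-\sum_j a_ju_j/\lambda_j$, summed over its modes. Cramer's rule therefore gives, in both cases,
$$\sum_{j\in O}\frac{\kappa_j}{\lambda_j}\,a_j(T)=\gamma,\qquad \gamma=\frac{p_{B,i}}{\prod_{j\in O}\lambda_j}\in K^\times.\tag{4}$$
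In particular $O\ne\emptyset$. By (c), $\kappa_j\in k^\times$. The *pivot* $\pi$ is the mode in $O$ with the least eigenvalue.

If $i$ is the only switching neuron and it changes status, the modes in $O$ die. The event then *creates* the components of $B\setminus i$ in a hit, or the block $B$ in a release. Since $g_B(T)=\sum_{j\in O}a_j(T)u_j$, a newborn mode $j'$ has
$$\beta_{j'}=\sum_{j\in O}(u_{j'}^Tu_j)\,a_j(T),\tag{5}$$
and all coefficients lie in $k^\times$ by (c).

**Step 4: The induction hypothesis.** Let $V_m$ be the $\mathbb Q$-span of $C$ and the numbers $\lambda_j(t_l-t_{l-1})$, where $l\le m$ and $j$ is alive on $(t_{l-1},t_l)$. Put
$$M_m=K(e^y:y\in V_m),\qquad \Omega_m=M_m(t_1,\dots,t_m).$$
We prove the following by induction on $m$.

- **(H1)** $\operatorname{trdeg}(\Omega_m/K)\le\dim_{\mathbb Q}V_m/C$.
- **(H2)** At each of $t_1,\dots,t_m$ exactly one neuron switches, and it changes status. There is a valuation $v$ on $M_m$, trivial on $K$, such that $v(a_\pi)=0<v(a_j)$ for $j\in O\setminus\pi$ at each of these events. Moreover $v(\beta_j)=0$, and thus $\beta_j\neq0$, whenever $\tau_j\le t_m$.
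- **(H3)** Let $U=\{y\in V_m:v(e^y)=0\}$. A $\mathbb Q$-basis of $U$ modulo $C$, together with $1$, is linearly independent over $K$.

For $m=0$ we have $V_0=U=C$ and $M_0=\Omega_0=K$, and the statements hold. Assume them for $m$. We first record some consequences.

Write $\xi\approx\xi'$ if $v(\xi/\xi'-1)>0$. On $K^\times$ this means equality. At an event $t_l$, $l\le m$, equations (4) and (5) give
$$a_\pi(t_l)\approx\frac{\varphi_l}{\kappa_\pi},\qquad \beta_{j'}\approx(u_{j'}^Tu_\pi)\,a_\pi(t_l),\qquad\text{where }\ \varphi_l=\frac{p_{B,i}}{\prod_{j\in O\setminus\pi}\lambda_j}.\tag{6}$$
The number $\eta_l=\lambda_\pi(t_l-\tau_\pi)$ lies in $U$, because $e^{-\eta_l}=a_\pi(t_l)/\beta_\pi$.

Pass from $t_l$ to the birth time of its pivot, and repeat until time $0$ is reached. Summing over the events $l'$ of this chain, with pivots $\pi(l')$, we get
$$t_l=\sum_{l'}\frac{\eta_{l'}}{\mu_{\pi(l')}+s}.\tag{7}$$
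Define $Y(t_l)=\sum_{l'}\eta_{l'}$ and $Y(0)=0$. As $x^0$ is positive and the graph is connected, all modes born at time $0$ die at $t_1$. So every chain passes through $t_1$, and iterating (6) yields
$$\beta_j\approx c_j\,\rho_{\pi(1)}\,e^{-Y(\tau_j)}\quad\text{with }c_j\in k^\times,\qquad\text{if }0<\tau_j\le t_m.\tag{8}$$

Let $H$ be the $C$-span of $U$. By (H3), each element of the $K$-span of $H$ can be read uniquely as a rational function of $s$ with values in $H$. It thus has well-defined residues and behaviour at infinity. By (7), each $t_l$ has only simple poles, $st_l\to Y(t_l)$ as $s\to\infty$, and all elements of $V_m$ are bounded at infinity.

Now let $T=t_{m+1}$. For each mode $j$ alive just before $T$, put $y_j=\lambda_j(T-\tau_j)$ and $a_j=a_j(T)=\beta_je^{-y_j}$. These $y_j$ span $V_{m+1}$ modulo $V_m$. Let $D=\dim_{\mathbb Q}V_{m+1}/V_m$. Ax's theorem gives $\operatorname{trdeg}(\Omega_{m+1}/K)\ge\dim_{\mathbb Q}V_{m+1}/C$, so by (H1)
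$$\operatorname{trdeg}(\Omega_{m+1}/\Omega_m)\ge D.\tag{9}$$
Fix a neuron $i$ that switches at $T$, with its equation (4) and pivot $\pi$. There are two cases.

**Step 5: The $y_j$ are $\mathbb Q$-independent modulo $V_m$.** By (4), $\Omega_{m+1}$ is algebraic over the field generated over $\Omega_m$ by $T$ and the $a_j$ of all living modes $j\ne\pi$. These are $D$ elements. Hence (H1) persists, and by (9) they are algebraically independent over $\Omega_m$.

Extend $v$ by giving these $a_j$ positive values, rationally independent modulo the old value group, and then extend it to $M_{m+1}$. Equation (4) gives $v(a_\pi)=0$. The new space $U$ is $U+\mathbb Qy_\pi$. Since $y_\pi$ is transcendental over $\Omega_m$, (H3) persists.

**Step 6: The $y_j$ are $\mathbb Q$-dependent modulo $V_m$.** The living $\lambda_j$ are $\mathbb Q$-independent by (a), so the dependence can be solved for $T$. Thus $T\in\Omega_m$. If $z_1,\dots,z_D$ is a basis of $V_{m+1}$ modulo $V_m$, then $\Omega_{m+1}$ is algebraic over $\Omega_m(e^{z_1},\dots,e^{z_D})$. Hence (H1) persists, and by (9) these exponentials are algebraically independent over $\Omega_m$.

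Extend $v$ to $M_{m+1}$, giving them values that are rationally independent modulo the old value group. Then $U$ is unchanged, so (H3) persists. We must show that the pivot again dominates.

By the algebraic independence, exponentials of elements of $V_{m+1}$ that are pairwise incongruent modulo $V_m$ are linearly independent over $\Omega_m$. So in (4), each of the exponents $0$ and $y_j$ $(j\in O)$ is congruent to another one. Consequently:

- **(A)** $y_{j_0}\in V_m$ for some $j_0\in O$.
- **(B)** If $|O|\ge2$, then $y_{j'}-y_{j''}\in V_m$ for two distinct $j',j''\in O$.

By (A), $T=\tau_{j_0}+y_{j_0}/\lambda_{j_0}$ lies in the $K$-span of $H$, and $sT$ has a limit at infinity.

*Amplitudes of equal value.* Suppose $v(a_j)=v(a_{j'})$ for distinct living modes. Then $y_j-y_{j'}\in U$. This difference is a constant function of $s$, so it equals its limit at infinity:
$$y_j-y_{j'}=Y(\tau_{j'})-Y(\tau_j).$$
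Equal birth times would give $(\mu_j-\mu_{j'})(T-\tau_j)=0$, which is false. So the birth times differ, whence $m\ge1$ and both are positive. With (8) we obtain
$$v(a_j)=v(a_{j'})\ \Longrightarrow\ \tau_j\ne\tau_{j'}\ \text{ and }\ a_j/a_{j'}\approx c_j/c_{j'}\in k^\times.\tag{10}$$

Let $I\subset O$ be the set of modes on which $v(a_j)$ is minimal, and fix $j\in I$. By (4) and (10),
$$a_j\approx\gamma/R,\qquad R=\sum_{j'\in I}\frac{c'_{j'}}{\mu_{j'}+s},\qquad c'_{j'}\in k^\times.\tag{11}$$
Here $R\ne0$, since its poles are distinct. It has at most $|O|-1$ zeros, all algebraic over $k$. In particular $v(a_j)=0$ and $y_j\in U$. We suppose that $j\ne\pi$ and derive a contradiction.

*A product formula.* Since $|O|\ge2$, statement (B) gives
$$(\mu_{j'}-\mu_{j''})T=y_{j'}-y_{j''}+\lambda_{j'}\tau_{j'}-\lambda_{j''}\tau_{j''}\ \in\ C+\sum_{l\le m}C[s]\,t_l.$$
By (7), the residues of $T$ and of $\tau_j$ at $s=-\mu_j$ therefore lie in the $C$-span of those $\eta_l$ whose pivot has eigenvalue $\mu_j$. As $T-\tau_j=y_j/(\mu_j+s)$, so does $y_j$. Both $y_j$ and the $\eta_l$ have rational coordinates in a basis of $U$ modulo $C$, and this basis is $C$-independent modulo $C$ by (H3). Hence $y_j$ is, modulo $C$, a rational combination of those $\eta_l$.

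Call an earlier event *admissible* if its pivot has eigenvalue $\mu_j$, or if it creates the block $B_j$. By (a), a pivot with eigenvalue $\mu_j$ belongs to a block equal to $B_j$. Insert the rational combination into $a_j=\beta_je^{-y_j}$, clear denominators, and apply (6) and (11). This gives an identity in $K$,
$$(\gamma/R)^q=c\,\rho_j^{\,n_0}\prod_{l\text{ admissible}}\varphi_l^{\,n_l},\tag{12}$$
with $c\in C^\times$, an integer $q\ge1$ and integers $n_0,n_l$. The factor $\rho_j$ occurs only if $B_j$ is the whole graph.

*The switch is not a hit.* In a hit all modes of $O$ have the same birth time, so $I=\{j\}$ by (10). By (b), the left side of (12) then has a pole at $-\mu_\pi$. Since $\mu_j$ is not the least eigenvalue of $B_j=B$, it never belongs to a pivot. So every admissible event creates $B$, and $B$ does not die there. By (a) and (b), no factor on the right has a zero or pole at $-\mu_\pi$, a contradiction.

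*The switch is not a release.* In a release $B_j$ is a component of $B\setminus i$, so $\rho_j$ is absent. We need two observations.

First, an admissible event of type $(B,i)$ is a hit. Indeed, a release of this type creates $B\neq B_j$ and has pivot eigenvalue $\mu_\pi\ne\mu_j$.

Second, an admissible event at which $B$ dies is a hit of type $(B,i)$. Indeed, $B_j\subsetneq B$ is not a block just before this event, so the event must create $B_j$. It is then a hit $(B,i')$ for which $B_j$ is a component of $B\setminus i'$. As $i$ is adjacent to $B_j$, this forces $i'=i$.

By the first observation and (b), comparing orders in (12) at a root of $p_{B,i}$ shows that the hits of type $(B,i)$ have total exponent $q$. Such a root exists because $|B|\ge2$. By the second observation, (a) and (b), the right side of (12) then has a pole at $-\mu$ for each eigenvalue $\mu$ of $A^\circ_B$ except the least. The function $\gamma$ is finite at these $|B|-1=|O|$ points, so $R$ vanishes at all of them. But $R$ has at most $|O|-1$ zeros.

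Both possibilities are excluded. Hence $I=\{\pi\}$, and $v(a_\pi)=0<v(a_j)$ for $j\in O\setminus\pi$.

**Step 7: End of the induction.** Suppose that a second neuron $i'$ switches at $T$, with right side $\gamma'$ in (4). In Step 5, $a_\pi$ is the only living amplitude whose value is not positive, so it dominates the second equation too. In Step 6, the argument applies to $i'$ with the same valuation, and the two pivots either coincide or are related by (10). In both cases $\gamma/\gamma'\in k(s)$. Its leading coefficient is $b_i/b_{i'}$, which contradicts (G2).

At a hit, $g_i(T)=\sum_{j\in O}(u_j)_ia_j\approx(u_\pi)_ia_\pi$ is nonzero. It is therefore negative, and $i$ does become silent. Finally, (5) gives $v(\beta_{j'})=0$ for every newborn mode. This proves (H2) for $m+1$. Thus no mode ever has zero amplitude.

**Step 8: The limit.** By Theorem 1 the trajectory converges exponentially to an equilibrium $x^*$, say with active set $S$. For $i\notin S$, let $B$ consist of $i$ and the adjacent components of $S$. Then $g_i(x^*)=p_{B,i}/\chi_{B\setminus i}$ is nonzero, hence negative. So $x_i$ reaches zero in finite time and stays there, and the active set is eventually $S$.

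The amplitudes $\beta_je^{-\lambda_j(t-\tau_j)}$ of the final modes tend to zero, while $\beta_j\ne0$. Hence all these $\lambda_j$ are positive, $A_S$ is positive definite, and $x^*$ is regular.

Now let the self-couplings be positive. If $S$ contained two neurons $(r,\alpha)$ and $(r,\beta)$, the difference $z$ of their coordinate vectors would have $z^TAz=-f^\alpha_{rr}-f^\beta_{rr}<0$, as observed in [18]. So each row has at most one active neuron. Statements i) and ii) now restate that $g_i=0$ on $S$ and $g_i<0$ off $S$. $\square$

By Step 1 and Fubini's theorem, the quantifiers may be exchanged. For almost all self-couplings and biases with $J>J_c$, the conclusion holds on an open set of initial states of full measure.

The differences between the layers may be arbitrarily small. Take identical layers with $J>J_c$ and all $f_{rr}>0$, and fix a positive initial state. Perturb the self-couplings and biases once, by a sufficiently small random vector that has a density. The network then groups with probability one. Equilibria satisfy $x^TAx=b^Tx$, so by (3) they stay bounded as the perturbation tends to zero. The resulting groupings therefore approach the set of unambiguous equilibria of the unperturbed model.

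## 5 Conclusion

The CLM converges above the threshold $J_c$ and has unbounded trajectories below it. At the threshold, a sign condition on the input decides. With three or more identical layers, convergence does not ensure grouping, because layers that fall silent together can never be told apart again. For $J>J_c$ and almost all biases and positive self-couplings of the individual neurons, the same dynamics reaches a stable grouping from almost every initial state.

Apart from its last paragraph, the proof of Theorem 3 uses no layer structure. It applies to the projected gradient flow on the orthant of any quadratic energy that is bounded below there and has generic diagonal and linear terms. It gives no bound on the length of the transient and does not show that the minimum is global. We do not know whether varying only the biases, or only the self-couplings, would suffice.

## References

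1. J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93:252–268, 1971.
2. M. Bays, J. Kirby, and A. J. Wilkie. A Schanuel property for exponentially transcendental powers. *Bull. London Math. Soc.*, 42:917–922, 2010.
3. H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.
4. D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.*, 22:561–606, 2022.
5. D. Davis, D. Drusvyatskiy, and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.
6. B. C. Eaves. On quadratic programming. *Management Science*, 17:698–711, 1971.
7. A. J. Engler and A. Prestel. *Valued Fields.* Springer, 2005.
8. M. Forti, P. Nistri, and M. Quincampoix. Convergence of neural networks for programming problems via a nonsmooth Łojasiewicz inequality. *IEEE Trans. Neural Netw.*, 17:1471–1486, 2006.
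9. R. H. R. Hahnloser, H. S. Seung, and J.-J. Slotine. Permitted and forbidden sets in symmetric threshold-linear networks. *Neural Computation*, 15:621–638, 2003.
10. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.
11. J. Kirby. Exponential algebraicity in exponential fields. *Bull. London Math. Soc.*, 42:879–890, 2010. arXiv:0810.4285.
12. G. P. Langlois, A. Onwunta, and J. Darbon. Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions. arXiv:2610.30300, 2026.
13. J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In *Proc. COLT*, 2016.
14. Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM J. Optim.*, 2:43–54, 1992.
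15. M. Nouiehed, J. D. Lee, and M. Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024, 2018.
16. H. Ritter. A spatial approach to feature linking. In *Int. Neur. Netw. Conf. Paris*, 1990.
17. J. Shen and J.-S. Pang. Linear complementarity systems: Zeno states. *SIAM J. Control Optim.*, 44:1040–1066, 2005.
18. H. Wersing, J. J. Steil, and H. Ritter. A layered recurrent neural network for feature grouping. In *Proc. ICANN 97, Lausanne*, pages 439–444, 1997.
19. H. Wersing, J. J. Steil, and H. Ritter. A competitive-layer model for feature binding and sensory segmentation. *Neural Computation*, 13:357–387, 2001.
20. Z. Yi. Foundations of implementing the competitive layer model by Lotka–Volterra recurrent neural networks. *IEEE Trans. Neural Netw.*, 21:494–507, 2010.
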